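# Variable Selection Threshold of Mode-Based Additive Models

Claude

*Autonomous unpublished manuscript*

**Abstract:** Sparse additive models for the conditional mode are meant to identify relevant variables under skewed, heavy-tailed and heteroscedastic noise. This paper determines how strong a variable must be for this to be possible. Suppose that at most $s$ of $p$ components are active, the kernel eigenvalues decay as $l^{-1/\alpha}$, and the noise density has a quadratic peak and a bounded second derivative. For Sobolev kernels, and for general kernels when $s\ge\log^2 n$, the smallest component norm that permits exact selection from $n$ observations is of order $(\log p/n)^{1/5}+(s^{1+\alpha}/n)^{1/(5+2\alpha)}$, up to a logarithmic factor in the second term. We also find the threshold for approximate selection and show that a thresholded two-fold Lasso is nearly optimal. The second term comes from a masking effect: deciding whether one variable is relevant is as hard as estimating the whole regression function. The oracle property of additive mean regression therefore fails for the mode.

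**Keywords:** modal regression; additive models; variable selection; minimax lower bound; information percolation

## 1. Introduction

Sparse additive models [1,2] are interpretable because their components can be examined one at a time. In mean regression, this practice has a firm basis. Under suitable conditions, a component can be estimated as accurately as if all the others were known [3,4], which is called the oracle property. In the Gaussian white noise model, the signal strength needed for exact selection is a univariate testing rate, and its order does not depend on the number of active components [5,6].

Modal regression [7] requires only that the noise have conditional mode zero. Deng, Chen, Song and Pan [8] combined it with additive models in a reproducing kernel Hilbert space (RKHS). They bounded the excess risk of a two-fold Lasso estimator and left its variable selection consistency open. Sufficient conditions for selection by related modal estimators appear in [9–11]. Oracle properties have also been obtained with a fixed bandwidth [12], under a condition on the smoothed score that a zero mode does not imply. To our knowledge, the signal strength necessary for selection in a mode-based additive model has not been determined.

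This paper finds that strength. With at most $s$ active components, put

$$r_n=\Big(\frac{s^{1+\alpha}}{n}\Big)^{\frac1{5+2\alpha}},\qquad d_{n,k}=\Big(\frac{k\log(ep/k)}{n}\Big)^{\frac15}. \tag{1}$$

Theorems 1 and 4 show that selection with fewer than $k$ errors becomes possible when the active components have norm of order

$$(d_{n,k}+r_n)/\sqrt k,$$

up to a factor $\log^6 n$ in $r_n$. Theorem 2 answers the question in [8] for the thresholded estimator.

The term $d_{n,k}$ combines the cost of searching with the classical rate $n^{-1/5}$ for a density mode [13]. The term $r_n$ is the error of estimating the *entire* regression function with known support. Its necessity is the main result. It remains necessary when the covariates are independent and uniform, the noise is unimodal, and only one variable, whose component has a known shape, is in doubt. For example, with two components in $W_2^1[0,1]$, a single coefficient has minimax error $n^{-1/6}$ up to logarithms. The error is $O(n^{-1/5})$ if the rest of the regression function is known.

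Nonsmooth functionals can be almost as hard to estimate as the whole function [14], and semiparametric information bounds can be unattainable over large classes [15]. Here the functional is linear, and the components may have any finite Sobolev smoothness. Our lower bound uses the channel comparison approach to information percolation of Polyanskiy and Wu [16] (see also [17]) and the $\chi^2$ criterion of Makur and Polyanskiy [18]. Its last step is in the spirit of the Mermin–Wagner theorem [19]: local fluctuations erase a global phase.

Section 2 describes the model and two selectors. Sections 3 and 4 prove the upper and lower bounds, and Section 5 concludes.

## 2. Methodology

### 2.1. Modal Regression

We observe independent copies $(x_i,y_i)$, $i\le n$, of a pair $(X,Y)\in[0,1]^p\times\mathbb R$ with

$$Y=f^*(X)+\epsilon .$$

The conditional density $P(t|x)$ of $\epsilon$ is maximized at $t=0$. As in [7,8], it may depend arbitrarily on $x$.

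Let $\phi_\sigma$ be the $N(0,\sigma^2)$ density. The mode-based metric and its smoothed versions are

$$\mathcal R(f)=E\,P\big(f(X)-f^*(X)\,|\,X\big),\qquad \hat{\mathcal R}^\sigma(f)=\frac1n\sum_{i=1}^n\phi_\sigma(y_i-f(x_i)),\qquad \mathcal R^\sigma(f)=E\hat{\mathcal R}^\sigma(f).$$

### 2.2. Mode-Based Variable Selection

Let $\mathcal H$ be the RKHS of a continuous kernel on $[0,1]$, with norm $\|\cdot\|_K$. Write $\|\cdot\|_2$ for the Lebesgue $L^2$ norm and $\|f_j\|_n^2=n^{-1}\sum_i f_j(x_{ij})^2$. We use the hypothesis space of [8], with centered components and an intercept:

$$\mathcal F=\Big\{f=f_0+\sum_{j=1}^p f_j(x_j):\ |f_0|\le1,\ \int_0^1f_j=0,\ \|f_j\|_K\le1\Big\}.$$

The support of $f$ is $\{j\ge1:f_j\neq0\}$. Let $\mathcal F_T(\mu)$ consist of the $f\in\mathcal F$ with support $T$ and $\|f_j\|_2\ge\mu$ for all $j\in T$. By orthogonality,

$$\|f-f^*\|_2^2\ge|T\triangle S|\,\mu^2\qquad\text{for } f\in\mathcal F_T(\mu),\ f^*\in\mathcal F_S(\mu). \tag{2}$$

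**The net selector.** Let $c_3\in(0,1)$ be the constant in Lemma 2 below. For $0<r\le1$, choose a smallest $c_3r$-net $\mathcal N_T(r)\subset\mathcal F_T(\mu)$ in $\|\cdot\|_2$, and put $\mathcal N(r)=\bigcup_{|T|\le s}\mathcal N_T(r)$. First, let $\tilde f$ maximize $\hat{\mathcal R}^{c_3}$ over $\mathcal N(1)$. Then maximize $\hat{\mathcal R}^{c_3r}$ over $\{f\in\mathcal N(r):\|f-\tilde f\|_2\le2\}$ and return the support of the maximizer.

**The two-fold Lasso selector.** Following [8], take

$$\hat f\in\arg\max_{f\in\mathcal F}\Big\{\hat{\mathcal R}^\sigma(f)-\lambda_1\sum_{j=1}^p\|f_j\|_n-\lambda_2\sum_{j=1}^p\|f_j\|_K\Big\}, \tag{3}$$

and return $\{j\ge 1:\|\hat f_j\|_2\ge\mu/2\}$.

## 3. Error Analysis

Let $\tau_1\ge\tau_2\ge\cdots$ be the eigenvalues of the kernel with respect to Lebesgue measure.

**Assumption 1.** *For some $\alpha\in(0,1)$, we have $c_1^{-1}l^{-1/\alpha}\le\tau_l\le c_1l^{-1/\alpha}$ for all $l$, and $\|g\|_\infty\le c_2\|g\|_2^{1-\alpha}\|g\|_K^\alpha$ for all $g\in\mathcal H$.*

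These are the kernel conditions of [8], with a matching lower bound on the eigenvalues. They hold for the Sobolev space $W_2^{1/(2\alpha)}[0,1]$.

**Assumption 2.** *The density of $X$ takes values in $[1/M,M]$.*

**Assumption 3.** *For every $x$, the density $P(\cdot|x)$ is twice continuously differentiable, and for all $t$,*

$$P(t|x)\le M,\qquad |P''(t|x)|\le M,\qquad P(0|x)-P(t|x)\ge\min(t^2,1)/M .$$

A bounded second derivative is the standard condition for comparing $\mathcal R^\sigma$ with $\mathcal R$ [7]. The last inequality makes the mode quantitatively identifiable. No moments are required.

Assumption 1 is in force throughout. Let $\mathcal P(s,\mu)$ be the set of laws satisfying Assumptions 2 and 3 with $f^*\in\mathcal F_S(\mu)$ for some $|S|\le s$. The minimax selection error is

$$\mathcal E_k(\mu)=\inf_{\hat S}\ \sup_{\mathcal P(s,\mu)}\Pr\{|\hat S\triangle S|\ge k\}.$$

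Exact selection corresponds to $k=1$. We study this quantity in the range

$$2\le s\le p,\qquad 1\le k\le (s+2)/4,\qquad s^{1+\alpha}+s\log p\le c_0n, \tag{4}$$

where $c_0$ is a small constant. Constants $c,C$ may change from line to line. They depend only on $\mathcal H$, $M$ and the parameter $\beta$ of Section 4. Terms $o(1)$ tend to zero as $n\to\infty$, uniformly in $p,s,k,\mu$.

**Lemma 1.** *For $f\in\mathcal F$ and $\Delta=f-f^*$,*

$$c\min(\|\Delta\|_2^2,1)-M\sigma^2\le\mathcal R^\sigma(f^*)-\mathcal R^\sigma(f)\le C\|\Delta\|_2^2+M\sigma^2 .$$

**Proof.** We have $\mathcal R^\sigma(f)=E\,P(\Delta(X)+\sigma Z|X)$ for an independent standard normal $Z$. Taylor's formula gives $|\mathcal R^\sigma(f)-\mathcal R(f)|\le M\sigma^2/2$. The upper bound follows because $P'(0|x)=0$.

Assumptions 2 and 3 give $\mathcal R(f^*)-\mathcal R(f)\ge M^{-2}\int\min(\Delta^2,1)$. Under Lebesgue measure, $\Delta$ is a constant plus a sum of independent, centered, uniformly bounded variables. Hence $\int\Delta^4\le C_1(\|\Delta\|_2^4+\|\Delta\|_2^2)$ with $C_1\ge1$. For $t=2C_1(1+\|\Delta\|_2^2)$,

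$$t\int\min(\Delta^2,1)\ge\int\min(\Delta^2,t)\ge\int(\Delta^2-\Delta^4/t)\ge\tfrac12\|\Delta\|_2^2 .$$

This gives the lower bound. □

**Lemma 2.** *There is $c_3\in(0,1)$ with the following property. Let $0<r\le1$ and $\sigma=c_3r$. If fixed $f,f^\circ\in\mathcal F$ satisfy $\|f^\circ-f^*\|_2\le c_3r$ and $\|f-f^*\|_2\ge r$, then*

$$\Pr\{\hat{\mathcal R}^\sigma(f)\ge\hat{\mathcal R}^\sigma(f^\circ)\}\le\exp\{-cnr\min(\|f-f^*\|_2^4,1)\}.$$

**Proof.** For small $c_3$, Lemma 1 gives $\mathcal R^\sigma(f^\circ)-\mathcal R^\sigma(f)\ge c\min(\|f-f^*\|_2^2,1)$. The variables $\phi_\sigma(y_i-f(x_i))-\phi_\sigma(y_i-f^\circ(x_i))$ are bounded by $1/\sigma$ and have second moment at most $2M/\sigma$. Bernstein's inequality completes the proof. □

**Theorem 1.** *Assume (4), and put $r=C(d_{n,k}+r_n)$ with $C$ sufficiently large. If $\sqrt k\,\mu\ge r$, the net selector satisfies*

$$\sup_{\mathcal P(s,\mu)}\Pr\{|\hat S\triangle S|\ge k\}\le3e^{-cnr^5}=o(1).$$

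**Proof.** For small $c_0$, we have $r\le1$. The unit ball of $\mathcal H$ has $L^2$ metric entropy at most $Ct^{-2\alpha}$ at radius $t$ [20, Example 5.12]. Covering each component and the intercept at radius $cr/\sqrt s$ gives

$$\log|\mathcal N_T(r)|\le Cs^{1+\alpha}r^{-2\alpha}. \tag{5}$$

In particular, $\log|\mathcal N(1)|\le Cc_0n$. Lemma 2 and a union bound give $\|\tilde f-f^*\|_2\le1$ with probability at least $1-e^{-cn}$.

On this event, all second-stage candidates lie within distance $3$ of $f^*$. They include a fixed point $f^\circ\in\mathcal N_S(r)$ within $c_3r$ of $f^*$. For $j\ge k$, at most $\binom pj\le(ep/k)^j$ sets $T$ have $|T\triangle S|=j$. By (2), their net points satisfy $\|f-f^*\|_2^2\ge jr^2/k$. Apply Lemma 2 to all such points within distance $3$ of $f^*$. The probability that one of them scores at least as high as $f^\circ$ is at most

$$\sum_{j\ge k}\exp\big\{j\log(ep/k)+Cs^{1+\alpha}r^{-2\alpha}-cnr^5j/k\big\}\le2e^{-cnr^5/2},$$

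by the choice of $r$. Finally, $nr_n^5\ge n^{2\alpha/(5+2\alpha)}\to\infty$. □

The next result concerns estimator (3). Its proof uses the device of Srebro, Sridharan and Tewari [21] for smooth nonnegative losses.

**Theorem 2.** *Put $\ell=\log(np)$, and suppose that $r_n\ell^2\le\mu\le s^{-1/2}$. For a sufficiently small constant $\lambda>0$, take*

$$\sigma=\lambda\mu,\qquad\lambda_1=\lambda\mu/\sqrt s,\qquad\lambda_2=\lambda\mu^2/s .$$

*Then the two-fold Lasso selector equals $S$ with probability $1-o(1)$, uniformly over $\mathcal P(s,\mu)$.*

**Proof.** Set $\varrho=\mu/\sqrt s$, and define

$$\|g\|_*^2=\|g\|_2^2+\varrho^2\|g\|_K^2,\qquad \Omega(\Delta)=|\Delta_0|+\sum_{j=1}^p\|\Delta_j\|_* .$$

The hypothesis on $\mu$ gives

$$n\mu^3\varrho^{2+2\alpha}\ge\ell^{10}. \tag{6}$$

For $R>0$, let $\mathcal G_R=\{f\in\mathcal F:\Omega(f-f^*)\le R\}$, and put

$$U_R=\sup_{f\in\mathcal G_R}\hat{\mathcal R}^\sigma(f),\qquad Z_R=\sup_{f\in\mathcal G_R}\big|(\hat{\mathcal R}^\sigma-\mathcal R^\sigma)(f)-(\hat{\mathcal R}^\sigma-\mathcal R^\sigma)(f^*)\big|.$$

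*Step 1: covering numbers.* By Assumption 1, point evaluations have norm at most $c_2\varrho^{-\alpha}$ in the Hilbert space $(\mathcal H,\|\cdot\|_*)$. Thus $\mathcal G_R-f^*$ is uniformly bounded by $F=C\varrho^{-\alpha}R$. By the bounded differences inequality and a union bound over the components, its expected Rademacher supremum on any $m$ points is at most $CF\sqrt{m\ell}$. Its fat-shattering dimension at scale $t$ therefore satisfies $\mathrm{fat}_t\le CF^2\ell/t^2$.

For a class bounded by $F$, the sup-norm metric entropy on $n$ points at radius $t\le F$ is at most $C(1+\mathrm{fat}_{ct})\log^2(2nF/t)$ [22]. Here this is at most $CF^2\ell^3/t^2$ for $F/n\le t\le F$.

*Step 2: uniform deviations.* The function $\sqrt{\phi_\sigma}$ is $C\sigma^{-3/2}$-Lipschitz. For $f,f'\in\mathcal G_R$, the empirical $L^2$ distance between $\phi_\sigma(y-f(x))$ and $\phi_\sigma(y-f'(x))$ is consequently at most

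$$C\sigma^{-3/2}\sqrt{U_R}\,\max_i|f(x_i)-f'(x_i)|.$$

Also, $EU_R\le M+EZ_R$. Symmetrization and Dudley's integral, truncated at $F/n$, yield

$$EZ_R\le Ca\sqrt{M+EZ_R},\qquad a=F\ell^{5/2}(n\sigma^3)^{-1/2}.$$

This holds for every bandwidth. If $a\le1$, it gives $EZ_R\le Ca$ and $EU_R\le C$. If $a>1$, apply the latter bound at bandwidth $\sigma'=a^{2/3}\sigma$. Since $\phi_\sigma\le a^{2/3}\phi_{\sigma'}$, we get $EU_R\le Ca^{2/3}$, and again $EZ_R\le 2(EU_R+M)\le Ca$.

By (6), $EZ_R\le C\lambda^{-3/2}\varrho R\ell^{-5/2}$. Apply Markov's inequality to the $O(\ell)$ dyadic radii from $\mu^2/\varrho$ to $Cp$. With probability $1-o(1)$,

$$Z_R\le(\mu^2+2\varrho R)/\ell\qquad\text{for all }R. \tag{7}$$

*Step 3: the basic inequality.* We use the norm comparison in [2, Theorem 4], restated as [8, Lemma 2]. With probability $1-o(1)$, for every coordinate and all $g\in\mathcal H$,

$$\|g\|_2\le C(\|g\|_n+\gamma_n\|g\|_K),\qquad \|g\|_n\le C(\|g\|_2+\gamma_n\|g\|_K),$$

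where $\gamma_n=\max\{\sqrt{\ell/n},\,n^{-1/(2+2\alpha)}\}$. By (6), $\gamma_n\le\varrho$. Hence $\|g\|_n+\varrho\|g\|_K$ is comparable to $\|g\|_*$.

Let $\Delta=\hat f-f^*$. Optimality in (3), together with (7), gives

$$\mathcal R^\sigma(f^*)-\mathcal R^\sigma(\hat f)\le\frac{\mu^2+2\varrho\,\Omega(\Delta)}{\ell}+\lambda\varrho\Big(C\sum_{j\in S}\|\Delta_j\|_*-c\sum_{j\notin S}\|\Delta_j\|_*\Big).$$

For large $n$, the components outside $S$ contribute a nonpositive amount. Moreover,

$$|\Delta_0|+\sum_{j\in S}\|\Delta_j\|_*\le C\min\{\sqrt s\,\|\Delta\|_2+s\varrho,\ s\},$$

and $\varrho s\le1$. Lemma 1 now gives

$$\min(\|\Delta\|_2^2,1)\le C\lambda\big(\mu^2+\min(\mu\|\Delta\|_2,1)\big),$$

with $C$ independent of $\lambda$. For small $\lambda$, this forces $\|\Delta\|_2<\mu/2$. Every component error is then below $\mu/2$, so thresholding returns $S$. □

## 4. Lower Bound Analysis

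The construction adds a small ripple of wavelength $2\pi h$ to a parabolic peak. Shifting the ripple by a quarter period moves the mode. This shift is measured from the center of the parabola, which is set by the unknown components. We let those components fluctuate by much more than $h$, though too little to be estimated, and prove that the shift cannot be detected.

The argument also covers smoother noise. Fix $\beta\ge2$ and put $q=(2\beta+1)/(\beta-1)$. Assumption 3 corresponds to $\beta=2$ and $q=5$. Call a density *admissible* if it is unimodal, has Hölder $C^\beta$ norm at most $M$, and satisfies Assumption 3 after centering at its mode. The following assumption holds throughout this section.

**Assumption 4.** *The constant $M$ is sufficiently large in terms of $\beta$. Either $s\ge\log^2n$, or $\mathcal H=W_2^{1/(2\alpha)}[0,1]$ with an equivalent norm.*

Fix a smooth, positive, even, unimodal density $p_0$ with bounded derivatives and bounded $(\log p_0)''$, such that

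$$p_0(y)=p_0(0)-\kappa y^2/2\quad\text{on }[-2,2]$$

for some $\kappa>0$. Phases $\omega$ take values in $\mathbb R/2\pi\mathbb Z$.

**Lemma 3.** *There are constants $H_0,c_4\in(0,1)$ such that the following holds for $0<h\le H\le H_0$. There exist functions $A$ and $B_\omega$ supported in $[-1,1]$ with*

$$H^2\|A\|_2^2\le CH^q,\qquad\|B_\omega\|_2^2\le CH^q. \tag{8}$$

*For $|u|\le H$ and $|a|\le1$, the function*

$$P_{u,\omega,a}=p_0+uA+aB_\omega$$

*is an admissible density, bounded below by $c$ on $[-1,1]$. For $|v|\le c_4h^{\beta-1}$, there is $a(v)\in[-1,1]$, with $a(0)=0$, such that*

$$\operatorname{mode}\big(P_{u,\ u/h+b\pi/2,\ a(v)}\big)=u+bv,\qquad b\in\{0,1\}. \tag{9}$$

**Proof.** Let $\chi$ be smooth and even, equal to $1$ on $[-1,1]$, and supported in $[-2,2]$. For a large constant $C_2$ and a small constant $\varepsilon$, set $W=C_2H^{1/(\beta-1)}\ge C_2H$ and

$$A(y)=\kappa y\,\chi(y/W),\qquad B_\omega(y)=\varepsilon h^{\beta+1}\frac{d}{dy}\Big[\chi\Big(\frac y{2H}\Big)\sin\Big(\frac yh-\omega\Big)\Big].$$

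Both functions integrate to zero and are supported in $[-1,1]$ when $H_0$ is small. Their derivatives satisfy

$$\|A^{(j)}\|_\infty\le C(j)W^{1-j},\qquad\|B_\omega^{(j)}\|_\infty\le C(j)\varepsilon h^{\beta-j}.$$

Thus $\|A\|_2^2\le CW^3\le CH^{q-2}$ and $\|B_\omega\|_2^2\le Ch^{2\beta}H\le CH^q$, which is (8). The perturbation $uA+aB_\omega$ has sup norm $O(H)$, which gives the lower bound on the density. Its $C^\beta$ norm is bounded, by interpolation and $HW^{1-\beta}\le1$.

Choose $C_2$ and $\varepsilon$ so that $|uA''|+|aB_\omega''|\le\kappa/2$. Then $P_{u,\omega,a}''\le-\kappa/2$ on $[-2,2]$, and $P_{u,\omega,a}=p_0$ outside $[-1,1]$. The density is therefore unimodal, with its mode in $[-1,1]$. At distance $t$ from the mode, it has dropped by at least $\kappa\min(t^2,1)/4$. This proves admissibility.

For $|y|\le2H$,

$$P_{u,\omega,a}'(y)=-\kappa(y-u)-a\varepsilon h^{\beta-1}\sin(y/h-\omega).$$

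Take $a(v)=\kappa v/\{\varepsilon h^{\beta-1}\cos(v/h)\}$, which lies in $[-1,1]$ for small $c_4$. With $\omega=u/h+b\pi/2$, the derivative vanishes at $y=u+bv$. This proves (9). □

The next lemma replaces the responses by simpler observations that carry at least as much information. Let $\mathrm I$ denote mutual information, and put

$$\eta=C_3H^q,\qquad\nu^2=H^2/\eta,$$

where $C_3$ is a large constant. We assume $H$ is small enough that $\eta\le1$.

**Lemma 4.** *Fix $a_1,\dots,a_n\in[-1,1]$. Let a bit $b$ and inputs $(u_i,\omega_i)_{i\le n}$ have any joint law with $|u_i|\le H$. Given these variables, generate the following independently:*

- *$Y_i$ has density $P_{u_i,\omega_i,a_i}$;*
- *$O_i=(u_i+\nu Z_i,\ \omega_i')$, where $Z_i$ is standard normal and, independently, $\omega_i'$ equals $\omega_i$ with probability $\eta$ and is erased otherwise.*

*Then $\mathrm I(b;Y_1,\dots,Y_n)\le\mathrm I(b;O_1,\dots,O_n)$.*

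**Proof.** Consider one index and two input laws $\pi\ll\pi'$. Write $\pi\mathsf Y$ and $\pi\mathsf O$ for the output laws and $\pi_\omega$ for the phase marginal. Put

$$\Xi=H^{-2}(E_\pi u-E_{\pi'}u)^2+\chi^2(\pi_\omega\|\pi'_\omega).$$

The densities $\pi\mathsf Y$ and $\pi'\mathsf Y$ differ only on $[-1,1]$, where they are bounded below. By Cauchy–Schwarz,

$$\big(E_\pi B_\omega(y)-E_{\pi'}B_\omega(y)\big)^2\le\chi^2(\pi_\omega\|\pi'_\omega)\,E_{\pi'}B_\omega(y)^2 .$$

Integrating over $y$ and using (8) gives $\chi^2(\pi\mathsf Y\|\pi'\mathsf Y)\le CH^q\,\Xi$.

The first coordinate of $O_i$ has variance at most $\nu^2+H^2\le2H^2/\eta$. By Cauchy–Schwarz, its $\chi^2$ divergence is at least $\eta(E_\pi u-E_{\pi'}u)^2/(2H^2)$. The divergence of the second coordinate is $\eta\chi^2(\pi_\omega\|\pi'_\omega)$. The joint divergence dominates both, so for large $C_3$,

$$\chi^2(\pi\mathsf O\|\pi'\mathsf O)\ge\eta\,\Xi/4\ge\chi^2(\pi\mathsf Y\|\pi'\mathsf Y).$$

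Apply this inequality to $\pi$ and $(1-t)\pi+t\pi'$, and use the identity

$$\mathrm{KL}(P\|Q)=\int_0^1\chi^2\big(P\,\|\,(1-t)P+tQ\big)\frac{dt}t .$$

We obtain $\mathrm{KL}(\pi\mathsf Y\|\pi'\mathsf Y)\le\mathrm{KL}(\pi\mathsf O\|\pi'\mathsf O)$.

Now let $U=(O_1,\dots,O_{i-1},Y_{i+1},\dots,Y_n)$. Take $\pi$ and $\pi'$ to be the laws of $(u_i,\omega_i)$ given $(b,U)$ and given $U$, respectively. Averaging gives $\mathrm I(b;Y_i|U)\le\mathrm I(b;O_i|U)$. By the chain rule, replacing $Y_i$ with $O_i$ does not decrease the information about $b$. Make this replacement for $i=1,\dots,n$. □

We now construct the unknown components. Assume $s^{1+\alpha}\le n$, and set

$$L=\log n,\qquad r=\Big(\frac{s^{1+\alpha}}n\Big)^{\frac1{q+2\alpha}},\qquad N=\big\lceil(\sqrt s/r)^{2\alpha}\big\rceil . \tag{10}$$

Direct calculation gives

$$sN/2\le nr^q\le sN\le2n,\qquad N\ge n^{2\alpha/(q+2\alpha)},\qquad N^{1/\alpha}\le Cs/r^2. \tag{11}$$

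We use the matrix Bernstein inequality [23, Theorem 1.4]. If $Z_i$ are independent, centered, symmetric $d\times d$ matrices with $Z_i\preceq R\,\mathbf I$ and $\|\sum_i EZ_i^2\|\le\varsigma$, then

$$\Pr\Big\{\lambda_{\max}\Big(\sum_i Z_i\Big)\ge t\Big\}\le d\exp\Big\{-\frac{t^2}{2\varsigma+2Rt/3}\Big\}. \tag{12}$$

**Lemma 5.** *Let $X$ be uniform, and let $J\subset\{1,\dots,p\}$ satisfy $s/2\le|J|\le s$. For large $n$, there is a map $\Psi:[0,1]^p\to\mathbb R^D$, with $sN/L^2\le D\le2n$, having these properties:*

*(a) $|\Psi(x)|^2\le C$ and $E\,\Psi(X)\Psi(X)^T\preceq\mathbf I/D$.*

*(b) Each coordinate is a function in $\mathcal H$ of one $x_j$, $j\in J$. For each $j$, the squared $K$-norms of these coordinates sum to at most $CL^2/r^2$.*

*(c) Take $m\le sN/L^3$ independent uniform points. With probability $1-o(1)$, they can be partitioned into blocks $G$ such that their Gram matrix $\Gamma=(\Psi(x_i)^T\Psi(x_{i'}))_{i,i'}$ satisfies*

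$$\Gamma\succeq\frac1{2L}\sum_G\mathbf 1_G\mathbf 1_G^T .$$

**Proof.** *Case 1: $s\ge L^2$.* Choose centered, $L^2$-orthonormal functions $\psi_1,\dots,\psi_N$ in the span of the first $N+1$ eigenfunctions. On this span, Assumption 1 gives

$$\|g\|_K\le CN^{1/(2\alpha)}\|g\|_2,\qquad\|g\|_\infty\le C\sqrt N\|g\|_2 .$$

The second bound implies $\sum_l\psi_l^2\le CN$. Put $D=|J|N$ and $\Psi(x)=D^{-1/2}(\psi_l(x_j))_{j\in J,\,l\le N}$. Properties (a) and (b) follow, using (11).

Write $\Gamma=|J|^{-1}\sum_{j\in J}\Gamma_j$, where $(\Gamma_j)_{ii'}=N^{-1}\sum_l\psi_l(x_{ij})\psi_l(x_{i'j})$. These matrices are independent and positive semidefinite, with mean $\mathbf I$. The off-diagonal entries of $E\Gamma_j^2$ vanish: in each term, some sample point appears only once, through centered functions. The diagonal entries are at most $C+m/N$. Applying (12) to $\mathbf I-\Gamma_j\preceq\mathbf I$ gives

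$$\Pr\{\lambda_{\min}(\Gamma)\le1/2\}\le m\exp\{-cs/(1+m/N)\}\le2ne^{-cL^2}.$$

Thus (c) holds with singleton blocks.

*Case 2: $s<L^2$, so that $\mathcal H$ is a Sobolev space.* Choose a smooth $\Lambda\ge0$ supported in $(-1,1)$ with $\sum_{l\in\mathbb Z}\Lambda(\cdot-l)=1$. For $l\in\mathbb Z/N\mathbb Z$, let $\psi_l$ be the $1$-periodization of $t\mapsto\Lambda(Nt-l)$. Fix one $j\in J$, and put $D=N$ and $\Psi(x)=(\psi_l(x_j))_l$.

Property (a) follows from $\sum_l\psi_l=1$, $\int\psi_l=1/N$ and Jensen's inequality. Scaling and interpolation give $\|\psi_l\|_K^2\le CN^{1/\alpha-1}$, so (11) yields (b).

Divide the circle into the $N$ cells $[l/N,(l+1)/N)$. Call a cell occupied if it contains some $x_{ij}$. Since $m\le N/L$, the probability of finding $\lceil L\rceil$ consecutive occupied cells is at most

$$N(m/N)^{\lceil L\rceil}\le2nL^{-L}=o(1).$$

Outside this event, group the points according to the maximal runs of occupied cells. Each run meets at most $2L$ of the functions $\psi_l$, and different runs meet disjoint sets of them. For a block $G$, let $e_G\in\mathbb R^N$ be the indicator of that set. The vectors $e_G$ are orthogonal, so $\mathbf I\succeq(2L)^{-1}\sum_Ge_Ge_G^T$. Since the $\psi_l$ sum to one, $\Psi(x_i)^Te_G=\mathbf 1\{i\in G\}$. This proves (c). □

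We can now state the masking theorem. Fix the three scales

$$H=rL^{-2},\qquad\delta=rL^{-3},\qquad h=rL^{-9/2}.$$

**Theorem 3.** *In the setting of Lemma 5, let $f^\circ$ and $v$ be any measurable functions with*

$$n\Pr\{|v(X)|>c_4h^{\beta-1}\}\le1/L .$$

*There is a random function $g=g_0+\sum_{j\in J}g_j(x_j)$ with centered components such that, with probability $1-o(1)$,*

$$|g_0|+\max_{j\in J}\|g_j\|_K\le C/L. \tag{13}$$

*For each $g$ and $b\in\{0,1\}$, there is a law $\rho_{g,b}$ with uniform design, admissible conditional densities and conditional mode $f^\circ+g+bv$. The resulting mixtures satisfy*

$$\mathrm{TV}\big(E_g\,\rho_{g,0}^{\otimes n},\ E_g\,\rho_{g,1}^{\otimes n}\big)=o(1).$$

**Proof.** Translating the responses by $f^\circ$ does not change total variation, so assume $f^\circ=0$.

*Step 1: the prior and the laws.* Let $\xi\sim N(0,\mathbf I_D)$ and $g=\delta\,\xi^T\Psi$. By Lemma 5(b), each univariate part of $g$ has expected squared $K$-norm at most $CL^{-4}$. Gaussian concentration and a union bound show that all these norms are at most $1/L$, except with probability $Cne^{-cL^2}$. In Case 1 of Lemma 5, the parts are already centered. In Case 2, there is only one part and $\mathcal H$ contains the constants, so we move its mean into $g_0$. This proves (13).

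Call $x$ regular if $|g(x)|\le H$ and $|v(x)|\le c_4h^{\beta-1}$. At regular $x$, give $Y$ the density

$$P_{g(x),\ g(x)/h+b\pi/2,\ a(v(x))}.$$

Elsewhere, give it the density $p_0(\cdot-g(x)-bv(x))$. By Lemma 3, this defines a law $\rho_{g,b}$ with the required mode at every $x$.

For fixed $x$, the variable $g(x)$ is centered Gaussian with variance at most $C\delta^2=CH^2/L^2$. All sample points are therefore regular with probability $1-o(1)$.

*Step 2: simpler observations.* Let $b$ be a uniform bit, independent of $\xi$ and the design. Let $u_i$ be $g(x_i)$ truncated to $[-H,H]$, and put $\omega_i=g(x_i)/h+b\pi/2$. Set $a_i=a(v(x_i))$ when this is defined, and $a_i=0$ otherwise. Drawing every response from $P_{u_i,\omega_i,a_i}$ changes each mixture by $o(1)$ in total variation.

Apply Lemma 4 conditionally on the design. For a uniform bit and an observation with conditional laws $Q_0,Q_1$, Pinsker's inequality and [24] give

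$$\tfrac12\mathrm{TV}(Q_0,Q_1)^2\le\mathrm I\le\mathrm{TV}(Q_0,Q_1).$$

It thus suffices to show that the laws of $(x_i,O_i)_{i\le n}$ under $b=0$ and $b=1$ are $o(1)$ apart. At a further cost of $o(1)$, we remove the truncation.

The remaining observations are the design, the values $\tilde g_i=g(x_i)+\nu Z_i$, the set $V$ of unerased indices, and the phases $(\omega_i)_{i\in V}$. The first three are jointly independent of $b$.

*Step 3: the posterior remains spread out.* Since $q>2$, (11) gives

$$n\eta\le CsN/L^4\le CD/L^2. \tag{14}$$

Given the design and $(\tilde g_i)$, the vector $\xi$ is Gaussian with covariance $(\mathbf I+\Sigma)^{-1}$, where

$$\Sigma=\frac{\eta}{L^2}\sum_{i=1}^n\Psi(x_i)\Psi(x_i)^T .$$

Each summand of $\Sigma$ is positive semidefinite with norm at most $C/L^2$. By Lemma 5(a) and (14), $\|E\Sigma\|\le C/L^4$. Inequality (12) gives $\|\Sigma\|\le1$, except with probability $De^{-cL^2}$. On this event, the posterior covariance is at least $\mathbf I/2$.

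The set $V$ is independent of the design, $\xi$ and the $Z_i$. By (14) and Markov's inequality, $|V|\le sN/L^3$ with probability at least $1-C/L$. Lemma 5(c) therefore applies to $(x_i)_{i\in V}$. With probability $1-o(1)$, the conditional law of $(g(x_i)/h)_{i\in V}$ is Gaussian with covariance at least

$$\frac{\delta^2}{2h^2}\,\Gamma\succeq\frac{L^2}4\sum_G\mathbf 1_G\mathbf 1_G^T. \tag{15}$$

*Step 4: the phase shift disappears.* Condition on a design, values $(\tilde g_i)$ and a set $V$ for which (15) holds. The vector $(g(x_i)/h)_{i\in V}$ then has the law of $(\zeta_{G(i)}+\zeta_i')_{i\in V}$. Here $G(i)$ is the block containing $i$, the $\zeta_G$ are independent $N(0,L^2/4)$ variables, and $\zeta'$ is an independent Gaussian vector.

Modulo $2\pi$, each $\zeta_G$ has density

$$\frac1{2\pi}\Big(1+2\sum_{l\ge1}e^{-l^2L^2/8}\cos l\omega\Big).$$

For large $n$, this is within $2e^{-L^2/8}$ of the uniform density in total variation. If the $\zeta_G$ were uniform, the joint law of

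$$\omega_i=\zeta_{G(i)}+b\pi/2+\zeta_i'\pmod{2\pi}$$

would not depend on $b$. The two conditional laws of the phases thus differ by at most $4ne^{-L^2/8}=o(1)$. Averaging over the conditioning completes the proof. □

From now on, fix $w\in\mathcal H$ with $\int_0^1 w=0$ and $\|w\|_K=1$.

**Theorem 4.** *Assume (4) and Assumption 4 with $\beta=2$. There is $c>0$ such that, for all sufficiently large $n$,*

$$\sqrt k\,\mu\le c\Big(d_{n,k}+\frac{r_n}{\log^6n}\Big)\quad\Longrightarrow\quad\mathcal E_k(\mu)\ge\frac13 .$$

*This remains true when the design is known to be uniform and the noise is known to be unimodal.*

**Proof.** Here $r=r_n$. Put $\theta=\mu/\|w\|_2$, which is at most $1$ for small $c$.

*Case 1: $d_{n,k}\le r_nL^{-6}$.* Let $T=\{1,\dots,2k-1\}$ and $J=\{2k,\dots,s\}$. By (4), $|J|\ge s/2$. Set

$$v(x)=\theta\sum_{j\in T}w(x_j),\qquad f^\circ(x)=\frac12\sum_{j\in J}w(x_j).$$

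Since $\sqrt k\,\theta\le ChL^{-3/2}$, Hoeffding's inequality gives $\Pr\{|v(X)|>c_4h\}\le2e^{-c'L^3}$. Theorem 3 applies.

On the event (13), both $\rho_{g,0}$ and $\rho_{g,1}$ belong to $\mathcal P(s,\mu)$ for large $n$. Indeed, the components $w/2+g_j$ have $K$-norm at most $1$ and $L^2$ norm bounded away from zero, while $\mu=o(1)$. The two supports are $J$ and $J\cup T$. They differ in $2k-1$ places, so no set is within distance $k-1$ of both. Every selector therefore has worst-case error probability at least $1/2-o(1)$.

*Case 2: $d_{n,k}>r_nL^{-6}$.* Now $\sqrt k\,\mu\le2c\,d_{n,k}$. By (11), for large $n$,

$$p\ge k\log(ep/k)=nd_{n,k}^5\ge sN/(2L^{30})\ge32s .$$

Form $2k-1$ disjoint groups of $Q=\lfloor p/(2k-1)\rfloor\ge64$ indices each. Draw $S$ by choosing one index uniformly and independently from each group, and put $f^*=\theta\sum_{j\in S}w(x_j)$.

Write $u=f^*(x)$. If $0<|u|\le H_0$, give $Y$ the density $P_{u,0,0}$ of Lemma 3 with $H=h=|u|$. Otherwise, use $p_0(\cdot-u)$. In both cases, the density is admissible and has mode $u$. Its Kullback–Leibler divergence from $p_0$ is at most $C|u|^5$. This follows from (8) in the first case and from the bound on $(\log p_0)''$ in the second. Hoeffding's inequality then gives

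$$\mathrm I(S;\text{data})\le Cn\,E|f^*(X)|^5\le Cn(\sqrt k\,\mu)^5\le C(2c)^5nd_{n,k}^5 .$$

Two possible supports within distance $k-1$ of the same set differ in at most $k-1$ groups. Any fixed set is thus within distance $k-1$ of $S$ with probability at most

$$2^{2k-1}Q^{k-1}/Q^{2k-1}\le(4/Q)^k .$$

Fano's inequality yields

$$\Pr\{|\hat S\triangle S|<k\}\le\frac{\mathrm I(S;\text{data})+\log2}{k\log(Q/4)}.$$

The denominator is at least $\max\{4\log2,\ nd_{n,k}^5/3\}$. For small $c$, the ratio is at most $1/2$. □

**Remark 1.** *For $k=1$, Theorems 1 and 4 show that, within the range (4), the sample size for exact selection is of order*

$$\mu^{-5}\big(\log p+s^{1+\alpha}\mu^{-2\alpha}\big),$$

*up to a power of $\log n$ in the second term. The selector of Theorem 2 attains this up to logarithms when $p$ is polynomial in $n$ and $s\mu^2\le1$.*

**Corollary 1.** *Let $p=s\ge2$ and $s^{1+\alpha}\le n$. Consider all laws with uniform design, admissible noise and $f^*\in\mathcal F$ such that $f_1^*=\theta w$. With $r$ as in (10), for large $n$,*

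$$\inf_{\hat\theta}\ \sup\ \Pr\big\{|\hat\theta-\theta|\ge(r/\log^5n)^{\beta-1}\big\}\ge\tfrac13 .$$

*For $\beta=2$, error $O_P(r_n)$ is attainable. If the intercept and the other components are known, error $O_P(n^{-1/5})$ is attainable.*

**Proof.** Apply Theorem 3 with $J=\{2,\dots,s\}$, $f^\circ=0$ and $v=\theta_1w(x_1)$, where $\theta_1=c_4h^{\beta-1}/\|w\|_\infty$. Every test between $\theta=0$ and $\theta=\theta_1$ has worst-case error at least $1/2-o(1)$. For large $n$, $\theta_1/2$ exceeds the stated bound.

For the upper bound, maximize $\hat{\mathcal R}^{c_3t}$ over a smallest $c_3t$-net of $\mathcal F$, with $t=Cr_n$; the claim is trivial if $t>1$. Lemma 2 and the covering argument for (5) give $\|\hat f-f^*\|_2\le t$ with probability $1-o(1)$. Take $\hat\theta=\int\hat f_1w/\|w\|_2^2$.

If only $\theta$ is unknown, use a grid with spacing proportional to $t$. Lemma 2 bounds the probability of an $L^2$ error above $t$ by $C\sum_{j\ge1}e^{-cnt^5j^4}$. This is arbitrarily small when $t$ is a large multiple of $n^{-1/5}$. □

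**Remark 2.** *The classical rate for the mode of a $\beta$-smooth density is $n^{-1/q}$ [25]. For fixed $s$, the lower bound in Corollary 1 exceeds it by a power of $n$ whenever $(\beta-2)q<2\alpha$. For every finite $\beta$, the same happens when $s$ is a sufficiently large power of $n$ below $n^{1/(1+\alpha)}$. Masking is therefore not confined to $\beta=2$. The construction does use the dependence of the noise on $X$, which the zero-mode model allows.*

## 5. Conclusions

This paper determined, up to a logarithmic factor, the signal strength needed for exact and approximate variable selection in mode-based additive models. It also proved that the estimator of [8], suitably tuned and thresholded, is selection consistent at nearly the optimal strength. Unknown components can hide a signal almost as large as their combined estimation error. Consequently, under Assumption 3, no debiasing or refitting method can restore the oracle property uniformly over the model.

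The exact power of the logarithm remains open, as does a matching upper bound for $\beta>2$. Both selectors are defined by global maximization, and no polynomial running time is claimed for them.
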